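# Prediction Games for a Team of Two with Noisy Feedback and Arbitrary Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite prediction games played by a team of two. The players share a loss function and a source of random bits, but receive separate feedback. The feedback may depend in any way on the current outcome and on both actions, so the players may be able to signal to each other and the adversary may be able to jam them. Regret is measured against the best constant pair of actions.

We give a condition on loss and feedback under which the team achieves regret $O(T/(\ln T)^{1/5})$ in $T$ rounds. If the condition fails and the feedback is noisy, meaning that every pair of signals always has positive probability, then every strategy has regret $\Omega(T)$. The noise assumption cannot be dropped.

Two features of the one-player theory are lost. First, there is a noisy game whose regret is sublinear but $\Omega(T/(\ln T)^2)$, so our bound is optimal up to the exponent of the logarithm. Second, it is undecidable whether a given noisy game has sublinear regret, even when the feedback does not depend on the actions.

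## 1 Introduction

The bandwidth allocation problem of Piccolboni and Schindelhauer [PS00] concerns a link between two servers. Their model has a single player, who both chooses the rate and learns whether a packet was dropped. On a real link these roles are divided. One server chooses the rate, the other sees what arrives, and acknowledgements travel over the same unreliable network. The sequence to be predicted therefore also determines when the servers can talk.

Their quality control problem divides in a similar way. Two inspectors may test different features of a product, and may have to make compatible adjustments without seeing each other's results.

Our goal is to determine when such a team can learn. As in [PS00], the loss is arbitrary, the feedback is unrelated to it, and no statistical assumption is made on the sequence. Communication needs no separate treatment, since a message is an action of one player that affects the feedback of the other.

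For one player the answer is known. In [PS00] it is shown that the regret is either linear or $\tilde O(T^{3/4})$, and that a system of linear equations decides which. The exponent was lowered to $2/3$ in [CBLS06]. Against oblivious adversaries the only possible rates are $0$, $T^{1/2}$, $T^{2/3}$ and $T$ [BFP+14, LS19].

For teams, the closest work treats particular games. Multi-player bandits with collisions are studied in [BLPS20, BB20], and $\tilde O(\sqrt T)$ regret against oblivious adversaries was recently obtained without collision information [Gan26]. Stochastic team bandits with private rewards are studied in [CL23]. We know of no earlier characterization for general feedback and loss.

In the present work we characterize learnability for all two-player games with noisy feedback and shared random bits (Theorem 4). For every distribution of outcomes there must be a choice of an optimal pair of actions that depends only on what the team can observe. Whenever a player cannot hear its partner, its half of the pair must depend only on what it can observe alone.

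Under this condition the regret is polynomially sublinear if the outcomes are i.i.d. (Theorem 1), and also if signalling is impossible (Theorem 2). In general it is not: one fixed finite game has regret between $\Omega(T/(\ln T)^2)$ and $O(T/(\ln T)^{1/5})$ (Theorem 3). Moreover, no finite test can replace the condition, because it is undecidable (Theorem 5).

Several of our tools have earlier sources. Random thresholds are used for coordination in [BB20]. The fact that every sequence is nearly stationary at most time scales is exploited in [Dru13, FKT17]. The latter paper finds regret of order $T/\mathrm{polylog}\,T$ against policies with internal state. Lemma 5 is a reverse hypercontractive inequality in the sense of [MOS13], adapted to adaptively chosen actions in the spirit of [BG15]. Undecidability is known for distributed synthesis with temporal specifications [PR90]. Our games, in contrast, have no state, and our comparators are constant.

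Section 2 gives the model and the condition. Section 3 presents an algorithm for slowly changing sequences. Section 4 contains examples, including the logarithmic lower bound. Section 5 proves the dichotomy, Section 6 proves undecidability, and Section 7 lists open problems.

## 2 The Model

A game has a finite set $Y$ of outcomes. Player $i\in\{1,2\}$ has a finite set $A_i$ of actions and a finite set $S_i$ of signals, and $A=A_1\times A_2$. The loss is $\ell(y,a)\in[0,1]$. The feedback is a distribution $P(\cdot\mid y,a)$ on $S_1\times S_2$. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary, who knows everything that happened in earlier rounds, selects $y_t\in Y$.
2. Fresh random bits are shown to both players. Each player chooses an action from the random bits so far and its own past signals. The team suffers $\ell(y_t,a_t)$.
3. A pair of signals is drawn from $P(\cdot\mid y_t,a_t)$. Each player observes only its own.

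The minimax regret is
$$R_T=\inf_{\text{team}}\ \sup_{\text{adversary}}\ \mathbf E\Big[\sum_{t=1}^T\ell(y_t,a_t)-\min_{a\in A}\sum_{t=1}^T\ell(y_t,a)\Big].$$
Our lower bounds use only oblivious adversaries. Constants may depend on the game, and $[E]$ is $1$ if $E$ holds and $0$ otherwise.

Let $\Delta$ be the set of distributions on $Y$. We extend $\ell$ and $P$ linearly and put $\ell^*(q)=\min_a\ell(q,a)$. For $q\in\Delta$ define the tables
$$F(q)=\big(P(s_1,s_2\mid q,a)\big)_{a,s_1,s_2},\qquad F_i(q)=\big(P(s_i\mid q,a)\big)_{a,s_i}.$$
We write $|\cdot|$ for the $1$-norm on distributions and the maximum norm on tables, so $F$ and $F_i$ are $1$-Lipschitz.

For a table of player $i$, let $h_i$ be the largest change in an entry caused by changing only the partner's action. Player $i$ is *deaf* on the polytope
$$D_i=\{q\in\Delta: h_i(F_i(q))=0\},$$
which may be empty. Membership in $D_i$ is determined by $F_i(q)$. We put $D=D_1\cap D_2$.

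**Definition 1** *A* local best reply *is a map $\beta=(\beta_1,\beta_2):\Delta\to A$ such that, for all $q,q'\in\Delta$,*

1. *$\ell(q,\beta(q))=\ell^*(q)$;*
2. *if $F(q)=F(q')$, then $\beta(q)=\beta(q')$;*
3. *if $q,q'\in D_i$ and $F_i(q)=F_i(q')$, then $\beta_i(q)=\beta_i(q')$.*

No regularity of $\beta$ is required.

A game is *noisy* if $P(s_1,s_2\mid y,a)>0$ for all arguments. Any game can be made noisy by replacing each player's signal, independently and with a fixed probability in $(0,1)$, by a uniformly random signal. This acts invertibly on the tables $F$ and $F_i$ and preserves $D_i$. Hence it does not change the set of local best replies.

## 3 The Basic Algorithm

Fix a local best reply $\beta$ and a small $\delta>0$. We use Hoffman's bound [Hof52] in the following form. For every linear map $G$ there is a constant $C$ such that, for all $q\in\Delta$ and $w\in G(\Delta)$, some $q'\in\Delta$ satisfies $G(q')=w$ and $|q'-q|\le C|G(q)-w|$.

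In particular, there is a constant $C_0$ such that, for nonempty $H\subseteq\{1,2\}$,
$$h_i(F_i(q))\le 8\delta\ \text{ for all } i\in H\quad\Longrightarrow\quad q\text{ is within }C_0\delta\text{ of }\textstyle\bigcap_{i\in H}D_i.\tag{1}$$
If the intersection is empty, compactness makes the hypothesis false for small $\delta$.

Two deaf players need to round their estimates consistently.

**Lemma 1** *If $D\ne\emptyset$, there is a random map $\rho:D\to D$, drawn from a finite set of maps, such that always $|\rho(q)-q|=O(\sqrt\delta)$ and, for all $q,q'\in D$ and $i\in\{1,2\}$,*
$$\Pr\big[F_i(\rho(q))\ne F_i(\rho(q'))\big]=O\big(\sqrt\delta+|F_i(q)-F_i(q')|/\sqrt\delta\big).$$

**Proof:** Regard the affine hull of $D$ as a vector space with origin in the relative interior of $D$. Let $O_i$ be the span of the linear parts of the entries of $F_i$ on this space. Extend a basis of $O_1\cap O_2$ to a basis $J_1$ of $O_1$ and to a basis $J_2$ of $O_2$. The set $J_1\cup J_2$ is linearly independent, so we can complete it to a coordinate system. The coordinates in $J_i$ and the table $F_i$ determine each other affinely.

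Put $\eta=\sqrt\delta$. The map $\rho$ multiplies a point by $1-C_1\eta$ and then rounds its $j$th coordinate down to the grid $\eta(\mathbb Z+\xi_j)$. The shifts $\xi_j$ are uniform on the multiples of $1/\lceil1/\eta\rceil$ in $[0,1)$. Choose $C_1$ so that $D$ contains the cube of radius $1/C_1$ about the origin. By convexity the rounded point lies in $D$. Two numbers at distance $x$ are rounded differently with probability $O(\eta+x/\eta)$, and the claim follows. ■

The algorithm divides time into blocks of length $B\ge\sqrt T$. Put $n=\lceil T^{1/10}\rceil$. In every block each player collects a *record* of signals. A record is stored in $M=O(n)$ bits, enough for $2|A|n$ signals, and is truncated if it is longer. It is transmitted in the next block and used in the block after that (Fig. 1). Whenever an instruction is undefined, the player acts arbitrarily.

> **Basic Algorithm.** In each round of block $b$, the shared bits select one of the following.
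>
> **Probe** $a$, with probability $n/B$ for each $a\in A$. The team plays $a$, and each player appends its signal to its record of block $b$.
>
> **Send** $(i,j,a,a')$, with probability $n^2/B$ for each player $i$, each $j\le M$, and each pair $a,a'\in A$ differing only in the action of $i$. The team plays $a$ if bit $j$ of $i$'s record of block $b-1$ is $0$, and $a'$ otherwise.
>
> **Play**, with the remaining probability. The players draw a fresh common $\rho$ and apply the decision rule to the records of block $b-2$.

Figure 1: The basic algorithm. Probing and sending have total probability $O(n^3/B)$.

It remains to describe decoding and the decision rule. Let $\hat F_i(a,s_i)$ be the number of probes of $a$ in the record that gave signal $s_i$, divided by $n$. The two records together give an estimate $\hat F$ in the same way.

Player $i$ *listens* if $h_i(\hat F_i)>6\delta$. In that case it fixes $a,a',s_i$ attaining this maximum. To decode bit $j$ of its partner's record, it counts the rounds of type $(3-i,j,a,a')$ in the next block that gave signal $s_i$, and divides by $n^2$. It decodes $0$ if the result is closer to $\hat F_i(a,s_i)$ than to $\hat F_i(a',s_i)$, and $1$ otherwise.

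A player who does not listen plays a *default action* $\alpha_i$:

- If some $q^i\in D$ has $|F_i(q^i)-\hat F_i|\le(C_0+1)\delta$, it fixes such a point before $\rho$ is drawn and sets $\alpha_i=\beta_i(\rho(q^i))$.
- Otherwise it sets $\alpha_i=\beta_i(q^i)$, where $q^i\in D_i$ minimizes $|F_i(q^i)-\hat F_i|$.

A listening player uses the decoded record to compute $\hat F$, the set $H$ of players who do not listen, and their default actions. It considers the points $\tilde q\in\Delta$ with $\beta_j(\tilde q)=\alpha_j$ for all $j\in H$. By a rule common to both players, it chooses one for which $|F(\tilde q)-\hat F|$ is within $\delta$ of the infimum. It plays its half of $\beta(\tilde q)$.

**Lemma 2** *Suppose that $\hat F,\hat F_1,\hat F_2$ are within $\delta$ of $F(q),F_1(q),F_2(q)$, and that every listening player decodes correctly. Then the decision rule has expected loss at most $\ell^*(q)+O(\sqrt\delta)$ against $q$.*

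**Proof:** Every $j\in H$ has $h_j(F_j(q))\le8\delta$, so (1) applies.

Suppose first that $H=\{1,2\}$, and take $q^\circ\in D$ within $C_0\delta$ of $q$. Both players use the first kind of default, and $|F_i(q^i)-F_i(q^\circ)|=O(\delta)$. By Lemma 1 and property 3 of $\beta$, the team plays $\beta(\rho(q^\circ))$ with probability $1-O(\sqrt\delta)$. This action is optimal at a point within $O(\sqrt\delta)$ of $q$.

Now suppose that someone listens. We claim that some candidate for $\tilde q$ is within $O(\sqrt\delta)$ of $q$. If $H=\emptyset$, take $q$ itself. If $H=\{j\}$, then for either kind of default, $\alpha_j=\beta_j(q')$ with $q'\in D_j$ and $|F_j(q')-F_j(q)|=O(\sqrt\delta)$. Hoffman's bound gives $q''$ within $O(\sqrt\delta)$ of $q$ with $F_j(q'')=F_j(q')$. Then $q''\in D_j$ and $\beta_j(q'')=\alpha_j$, which proves the claim.

Thus the team plays $\beta(\tilde q)$ with $|F(\tilde q)-F(q)|=O(\sqrt\delta)$. By Hoffman's bound, some point within $O(\sqrt\delta)$ of $q$ has the same table $F$ as $\tilde q$. By property 2, $\beta(\tilde q)$ is optimal at that point. ■

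Let $q_b$ be the empirical distribution of outcomes in block $b$. Let $\pi_b$ be the distribution of the joint action in a play round of block $b$; it is fixed when the block begins. Call a complete block $b\ge3$ *steady* if $|q_{b-2}-q_{b-1}|\le\delta$ and $|q_{b-1}-q_b|\le\delta$.

**Lemma 3** *For every adversary and every $b$, the following holds with probability $1-O(1/(n\delta^2))$: if block $b$ is steady, then $\ell(q_b,\pi_b)\le\ell^*(q_b)+O(\sqrt\delta)$.*

**Proof:** The type of a round is drawn independently of its outcome. So each entry of $\hat F-F(q_{b-2})$ and of $\hat F_i-F_i(q_{b-2})$, computed without truncation, is a sum of martingale differences with total variance at most $1/n$. Truncation has probability $O(1/n)$.

There are $O(n)$ possible decoding statistics in block $b-1$. Each differs from the corresponding entry of $F_i(q_{b-1})$, taken at the joint action that encodes the true bit, by a martingale with variance at most $1/n^2$. By Chebyshev's inequality, all these errors are at most $\delta$ with the stated probability.

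If block $b$ is also steady, each statistic is within $3\delta$ of the entry of $\hat F_i$ for the true bit. The two entries being compared are more than $6\delta$ apart, so decoding is correct. Apply Lemma 2 to $q_{b-2}$ and use $|q_b-q_{b-2}|\le2\delta$. ■

**Theorem 1** *If a game has a local best reply, the Basic Algorithm can be tuned to have regret $O(T^{49/50})$ against every i.i.d. sequence.*

**Proof:** Take $B=\lceil\sqrt T\rceil$ and $\delta=T^{-1/25}$. Probing and sending cost $O(T^{4/5})$. The first two blocks and the last cost $O(B)$. Any other block is unsteady with probability $O(1/(B\delta^2))$. Summing over complete blocks, every sequence satisfies
$$\sum_b B\,\ell^*(q_b)\le\min_a\sum_t\ell(y_t,a).\tag{2}$$
Now apply Lemma 3, noting that $\sqrt\delta$ and $1/(n\delta^2)$ are both $O(T^{-1/50})$. ■

## 4 Applications, Limits and Extensions

Suppose the second player has one action and one signal. Then Definition 1 says that an optimal action can be read off $F(q)$, which is the content of the condition $F'G=L'$ in [PS00].

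In the two-server bandwidth problem, an outcome consists of the bandwidth and the state of the return link. The sender chooses a rate. The receiver sees whether the rate exceeded the bandwidth and chooses a bit, which reaches the sender only if the return link is up. The loss depends on rate and bandwidth. The receiver's table determines the distribution of the bandwidth. The sender is deaf exactly when the return link is always down, and its table is constant there. So a local best reply exists if and only if one rate is optimal for all bandwidths at which the return link can fail.

For the two inspectors, neither action affects the other's feedback. Here a polynomial rate holds against every adversary.

**Theorem 2** *If $D_1=D_2=\Delta$ and there is a local best reply, then $R_T=O(T^{4/5})$.*

**Proof:** Let $O_i$ be the span of the functions $y\mapsto P(s_i\mid y,a)$, viewed as linear forms on $\mathbb R^Y$. It contains the total mass. Choose coordinates containing bases $J_1,J_2$ as in Lemma 1, and extend $\beta$ to positive vectors by scaling. Then $\beta_i$ depends only on the coordinates in $J_i$.

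Let $Z_t$ be the vector of outcome counts before round $t$. With probability $\gamma$ the team plays a uniformly random joint action. From these rounds player $i$ estimates its coordinates of $Z_t$ by importance weighting, with mean error $O(\sqrt{T/\gamma})$.

In the other rounds the team draws independent shifts $\xi_j$ uniform in $\{0,\dots,N-1\}$. Let $z_t$ be $Z_t+CN\mathbf 1$ with its $j$th coordinate rounded down to $N\mathbb Z+\xi_j$, where $C$ is large enough to make $z_t$ positive. Each player computes its coordinates of $z_t$ from its estimates and applies $\beta_i$. The team plays $\beta(z_t)$ except with probability $O(\sqrt{T/\gamma}/N)$.

The point $z_t$ can be coupled within distance $O(1)$ of $Z_t+U$, where $U$ is uniform on a fixed cube of side $N$ and has norm $O(N)$. Ties between distinct loss vectors lie on finitely many hyperplanes. So the two points have the same optimal actions except with probability $O(1/N)$.

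Playing optimally against $Z_t+U$ is the perturbed leader strategy of [KV05], whose regret on every sequence is $O(N+T/N)$. Indeed, playing against $Z_{t+1}+U$ has regret $O(N)$, and the two laws are within $O(1/N)$ in total variation. Take $\gamma=T^{-1/5}$ and $N=\lceil T^{4/5}\rceil$. ■

Theorem 1 allows jamming and Theorem 2 allows arbitrary sequences. When both are present, no polynomial rate survives.

**Theorem 3** *There is a noisy game that has a local best reply and satisfies $R_T=\Omega(T/(\ln T)^2)$.*

**Proof:** We construct a game with deterministic feedback. Adding noise preserves its local best reply. It also preserves the lower bound, since the players could simulate the noise themselves. The losses below are to be divided by $5$.

*The game.* An outcome consists of two stream bits $u_1,u_2$, a marker bit $m$, and a regime
$$r\in\{\mathsf{test},\mathsf{watch}_1,\mathsf{watch}_2,\mathsf{link}_1,\mathsf{link}_2\}.$$
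The *sender* observes $(u_1,u_2,m)$. It chooses two levels $z_1,z_2\in\{0,1,2\}$ and a message bit.

The *receiver* observes $r$ and $m$. It also observes $u_c$ when $r$ is $\mathsf{watch}_c$ or $\mathsf{link}_c$. It observes the message bit when the link is *up*, that is, when $r=\mathsf{test}$, or when $r=\mathsf{link}_c$ and $u_c=1$. The losses are as follows, for $c\in\{1,2\}$.

| Receiver's action | Loss |
|---|---|
| $\mathsf{pass}$ | $m+[r=\mathsf{test}]$ |
| $\mathsf{test}$ | $[r\ne\mathsf{test}]+\sum_{c}\big(2m[z_c=2]+u_c[z_c\ne2]\big)$ |
| $(\mathsf{watch}_c,g)$, $g\in\{0,2\}$ | $[r\ne\mathsf{watch}_c]+[z_c=g]$ |
| $(\mathsf{link}_c,g)$, $g\in\{0,1\}$ | $[r\ne\mathsf{link}_c]+\big[z_c\ne0\text{ and }g\ne[z_{3-c}=2]\big]$ |

We call the second term in the last two rows the *penalty*.

Informally, the sender needs a timeout after which it declares a silent stream inactive. The watch regimes force each timeout to depend on its own stream alone. Each link regime forces one timeout to be shorter than the other.

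*A local best reply.* Bars denote means under $q$. The sender sends message $0$. It sets $z_c=0$ if $\bar u_c\le\bar m$, sets $z_c=1$ if $\bar m<\bar u_c\le2\bar m$, and sets $z_c=2$ otherwise. These levels minimize the loss of $\mathsf{test}$, and for any levels a suitable $g$ avoids the penalty. So they extend to an optimal joint action. The table $F(q)$ determines all expected losses, and where the receiver is not deaf we take the first optimal extension.

If the receiver is deaf, the link is never up. Then $q(r=\mathsf{test})=0$, so $\mathsf{pass}$ costs $\bar m\le1$ and is at least as good as $\mathsf{test}$. The receiver knows $\bar m$ and the law of $r$, and so can choose an optimal type among the remaining ones. If that type is $j\in\{\mathsf{watch}_c,\mathsf{link}_c\}$, then $q(r\ne j)\le\bar m$. The receiver knows $w=q(r=j,u_c=1)$, and
$$w\le\bar u_c\le w+\bar m.$$
For $\mathsf{link}_c$ we have $w=0$, so $z_c=0$ and there is no penalty. For $\mathsf{watch}_c$ the receiver takes $g=2$ if $w\le\bar m$ and $g=0$ otherwise, again with no penalty. This defines a local best reply.

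*The inputs.* Fix a strategy with regret at most $\epsilon T$. Put $L=\lceil\log_2T\rceil$ and $\theta=1/(128(L+1))$. We compare several runs. All use the same shared bits and the same markers, which are i.i.d. with mean $\theta$. Each run has a constant regime and an *input*, which is a pair of streams.

Let $t$ be a uniformly random round. Write $z_c(U)$ for the sender's level in round $t$ on input $U$. It does not depend on the regime.

Divide time into consecutive *$k$-blocks* of length $2^k$. For $0\le k\le L$, let $V^k$ be a stream that is constant on each $k$-block, all these values being independent fair bits. We modify these streams around $t$:

- $V^k_0$ is $V^k$ with the $(k+1)$-block containing $t$ set to zero;
- $V^k_1$ is $V^k_0$ with the $k$-block containing $t$ set to one.

Put $V^{-1}=V^{-1}_0=0$, and let $c(k)\in\{1,2\}$ alternate with $k$. For $e\in\{0,1\}$, the input $U^k_e$ has $V^k_e$ as stream $c(k)$ and $V^{k-1}_0$ as the other stream.

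Given $t$, the input $U^k_e$ is distributed as $(V^k,V^{k-1})$ conditioned on at most four fair bits. So an event is at most $16$ times as likely on $U^k_e$ as on the unmodified input. The unmodified input is independent of $t$, so the regret bound controls the expected loss in round $t$ on it.

*Three unlikely events.*

(a) $z_{c(L)}(U^L_0)=2$. This input is identically zero. In regime $\mathsf{test}$ some constant pair has loss $0$, while level $2$ costs at least $m_t$ whatever the receiver does. The marker $m_t$ is independent of the actions in round $t$. Hence (a) has probability at most $\epsilon/\theta$.

(b) $z_{c(k)}(U^k_1)\ne2$ for some $k$. In regime $\mathsf{test}$ some constant pair has expected loss $4\theta$ per round. Any round with $u_c=1$ and $z_c\ne2$ costs at least $1$. Hence (b) has probability at most $16(L+1)(\epsilon+4\theta)$.

(c) In some run on an input $U^k_e$ in a watch or link regime, round $t$ has a penalty or a receiver's action whose type differs from the regime. In these regimes some constant pair has loss $0$, and such a round costs at least $m_t$. There are $8(L+1)$ runs, so (c) has probability at most $128(L+1)\epsilon/\theta$.

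The three probabilities sum to at most $\frac12+145(L+1)\epsilon/\theta$.

*One of them must occur.* Suppose none does. We show by downward induction that $z_{c(k)}(U^k_0)\ne2$ for all $k$. For $k=L$ this holds because (a) fails.

Assume it for some $k\ge1$, and write $c=c(k)$ and $c'=c(k-1)$. The inputs $U^k_0$ and $U^k_1$ differ only in the $k$-block containing $t$, and stream $c'$ vanishes on that block. In regime $\mathsf{link}_{c'}$ the receiver therefore has the same history before round $t$ on both inputs, and chooses the same $g$. Since (b) fails, $z_c=2$ on exactly one of them. As there is no penalty, $z_{c'}=0$ on at least one of them.

The three inputs $U^k_0,U^k_1,U^{k-1}_0$ share stream $c'$. In regime $\mathsf{watch}_{c'}$ the receiver therefore chooses the same $g$ on all three. There is no penalty, so $g\neq0$. Thus $g=2$ and $z_{c'}(U^{k-1}_0)\ne2$, completing the induction.

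Finally, $U^0_0$ and $U^0_1$ differ only in round $t$ itself, so the sender acts identically on them in that round. This gives (b), a contradiction. Hence $\epsilon\ge\theta/(290(L+1))=\Omega(L^{-2})$. ■

Our last example shows why the converse in the next section needs noise. An outcome is a pair of bits $(y_0,y_1)$. Player $i$ chooses an index $j_i$ and an output bit $o_i$, and observes $s_i=y_{j_i}$. The loss is $[o_1\oplus o_2\ne y_0\oplus y_1]$. The uniform distributions on $\{00,11\}$ and on $\{01,10\}$ have the same tables $F_1,F_2$ and no common optimal action. Both players are always deaf, so there is no local best reply.

Nevertheless $R_T=O(T^{2/3})$. The players compute on additive shares, as in homomorphic secret sharing [BGI16]. They hold vectors $v_1,v_2\in\mathbb F_2^{N+1}$ whose sum is a unit vector $e_x$, with $x\in\{0,\dots,N\}$. In each round they draw a common uniform $k\in\{0,\dots,N\}$, query $j_i=v_i(k)$, and afterwards update
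$$v_i\leftarrow v_i+s_i(e_k+e_{k+1})+(s_i+j_i)(e_k+e_{k-1}),$$
with indices clipped to $[0,N]$. If $k\ne x$, the two changes cancel. If $k=x$, then $x$ moves by $\sigma=2(y_0\oplus y_1)-1$, subject to clipping.

The outputs are $o_i=\sum_{l\ge h}v_i(l)$ for a common uniform $h\in\{1,\dots,N\}$. So the team predicts $1$ with probability $x/N$. For $x^*\in\{0,N\}$, its expected excess loss over the constant prediction $x^*/N$ is $\sigma(x^*-x)/N$. The expected change of $(x-x^*)^2$ is at most $(1-2\sigma(x^*-x))/(N+1)$, and the deviations from these expectations form a martingale of variance $O(NT)$. Summing gives regret $O(N^2+T/N+\sqrt{NT})$, and we take $N=\lceil T^{1/3}\rceil$.

## 5 The General Algorithm

The adversary can make blocks of any one length unsteady, but it cannot do so for most lengths at once. The General Algorithm therefore uses many lengths (Fig. 2).

> **General Algorithm.** Let $K=\Theta(\ln T)$ be the number of powers of two in $[T^{1/2},T^{3/4}]$, and put $\delta=K^{-2/5}$. Run one copy of the Basic Algorithm for each of these block lengths.
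>
> In each round, select the probe and send types of all copies as mutually exclusive events, with the probabilities of Fig. 1. If none is selected, perform a play round of a uniformly random copy.

Figure 2: The general algorithm.

For an interval $I$ of rounds, let $q_I$ be the empirical distribution of its outcomes.

**Lemma 4** *For every sequence of length $2^L$,*
$$\sum_{I,I'}|I|\cdot\|q_I-q_{I'}\|_2^2=O(2^L),$$
*where the sum is over all pairs of adjacent dyadic intervals of equal length.*

**Proof:** Let $d(I)$ be the Euclidean distance between $q_I$ and the empirical distribution of the parent of $I$. Orthogonality of martingale differences gives $\sum_I|I|\,d(I)^2\le2^L$.

Let $I$ be the left neighbour of $I'$. Let $I_j,I'_j$ be their $j$th ancestors, and let $h$ be the first index at which these coincide. Then $\|q_I-q_{I'}\|_2\le\sum_{j<h}(d(I_j)+d(I'_j))$. The Cauchy–Schwarz inequality with weights $2^{j/2}$ gives
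$$|I|\cdot\|q_I-q_{I'}\|_2^2\le C\sum_{j<h}2^{-j/2}\big(|I_j|\,d(I_j)^2+|I'_j|\,d(I'_j)^2\big).$$
For $j<h$, the interval $I$ is the rightmost descendant of $I_j$ at depth $j$, and $I'$ is the leftmost such descendant of $I'_j$. So for each $j$, any interval appears at most twice when we sum over all pairs. ■

**Theorem 4** *For every finite two-player game:*

- *If there is a local best reply, the General Algorithm has regret $O(T/(\ln T)^{1/5})$.*
- *If there is none and the game is noisy, then there is a finite set $Q\subset\Delta$ such that drawing $q$ uniformly from $Q$ and playing i.i.d. from $q$ causes every strategy expected regret $\Omega(T)$.*

**Proof:** For the first part, probing and sending have total probability $O(n^3/\sqrt T)=O(T^{-1/5})$ per round. The expected loss of the team is therefore at most $O(T^{4/5})$ plus the average, over the $K$ copies, of the expected loss of always playing that copy's $\pi_b$.

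For each copy, the first two blocks and the last cost $O(T^{3/4})$. Pad the sequence to a power of two and apply Lemma 4. For every sequence, the total length of the remaining unsteady blocks, averaged over the copies, is $O(T/(K\delta^2))$. Lemma 3 applies to each copy, since the probabilities of its probe and send rounds are unchanged. Together with (2), this bounds the regret by
$$O\Big(T^{4/5}+\frac{T}{K\delta^2}+\frac{T}{n\delta^2}+T\sqrt\delta\Big)=O(TK^{-1/5}).$$

For the second part we need to know that two deaf players cannot use the correlation of their signals to avoid a pair of individually likely actions. Let $\kappa>0$ be the smallest value of $P$, and put $\nu=\lceil1+2/\kappa^3\rceil$.

**Lemma 5** *Let both players be deterministic, and let the outcomes be i.i.d. from $q\in D$. If the event $E_i$ is determined by the first $t$ signals of player $i$, then*
$$\Pr[E_1\cap E_2]\ge(\Pr[E_1]\Pr[E_2])^\nu.$$

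**Proof:** Let $W_i(k)$ be the probability of $E_i$ given the first $k$ signals of both players. Since $q\in D_i$, the conditional law of player $i$'s next signal depends only on its own action. By backward induction, $W_i(k)$ depends only on its own signals. It suffices to show that $(W_1(k)W_2(k))^\nu$ is a submartingale, because its value at $k=t$ is the indicator of $E_1\cap E_2$.

Condition on a history with $W_1(k)W_2(k)>0$, and put $X_i=W_i(k+1)/W_i(k)$. This is a nonnegative function of player $i$'s next signal, with mean $1$. Let $1+x$ be the largest value taken by $X_1$ or $X_2$.

We have $\mathbf E(1-X_i)_+=\mathbf E(X_i-1)_+\le x$, and every signal has probability at least $\kappa$. So $|X_i-1|\le x/\kappa$, and hence $\mathbf E[X_1X_2]\ge1-x^2/\kappa^2$. With probability at least $\kappa$ both variables take their maxima, and then $X_1X_2\ge1+x$.

For $z\ge0$ we have $z^\nu\ge1+\nu(z-1)+\binom\nu2(z-1)_+^2$. Therefore
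$$\mathbf E[(X_1X_2)^\nu]\ge1-\frac{\nu x^2}{\kappa^2}+\binom\nu2\kappa x^2\ge1.\qquad■$$

Each requirement of Definition 1 involves at most two points, and $A^\Delta$ is compact. So if there is no local best reply, the requirements already cannot be met on some finite $Q\subset\Delta$. Let $g$ be the smallest positive value of $\ell(q,a)-\ell^*(q)$ with $q\in Q$. Such a value exists, since otherwise a constant map would meet the requirements.

Fix a strategy, a value of all its random bits, and a round $t$. Let $\mu_q$ be the law of $a_t$ when the outcomes are i.i.d. from $q$. Define $\beta(q)$ for $q\in Q$ as follows, breaking ties in a fixed order. Each deaf player takes its individually most likely action. The remaining coordinates are then chosen to maximize $\mu_q$.

The law $\mu_q$ depends only on $F(q)$. If $q\in D_i$, its $i$th marginal depends only on $F_i(q)$. Hence $\beta$ has properties 2 and 3 on $Q$, and so $\beta(q)$ is suboptimal for some $q\in Q$.

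We also have $\mu_q(\beta(q))\ge|A|^{-\nu}$ for every $q\in Q$. If both players are deaf this is Lemma 5, and otherwise the probability is at least $1/|A|$. Thus
$$\sum_{q\in Q}\big(\ell(q,\mu_q)-\ell^*(q)\big)\ge g|A|^{-\nu}.$$
Sum over $t$ and average over the random bits. The best constant pair has expected loss at most $T\ell^*(q)$, so the expected regret is at least $gT/(|Q|\,|A|^\nu)$. ■

**Corollary 1** *Let each signal of a finite two-player game be replaced, independently with probability $\epsilon\in(0,1)$, by a uniformly random signal. The resulting game has sublinear regret if and only if the original game has a local best reply. In particular, the answer does not depend on $\epsilon$.*

## 6 Testing the Condition

For one player the condition can be checked by linear algebra. For two players it cannot be checked by any algorithm.

**Theorem 5** *It is undecidable whether a noisy two-player game with rational data has sublinear regret. This remains true when the feedback does not depend on the actions.*

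**Proof:** It is undecidable whether a finite set of Wang tiles tiles the plane [Ber66]. We may assume that the set contains a horizontally matching pair and a vertically matching pair. We construct a game with action-independent feedback that has a local best reply exactly when a tiling exists. Corollary 1 with $\epsilon=1/2$ then proves the theorem.

*The game.* An outcome consists of $r\in\{1,2\}$ and two pairs of bits $x^1,x^2\in\{0,1\}^2$. Player 1 observes $(x^1,x^2)$. Player 2 observes $r$ and $w=x^r$.

A *label* is a pair $(p,\omega)$ of a phase $p\in\{0,\dots,39\}^2$ and a tile $\omega$. A label $(p',\omega')$ is *close to* $(p,\omega)$ if both of the following hold:

- $p'-p\in\{-1,0,1\}^2$ modulo $40$;
- $\omega'=\omega$, or some coordinate of $p$ is $0$ or $39$.

Player 1 chooses signs $\tau_{c,k}=\pm1$ for $c\in\{1,2\}$ and $|k|\le61$, and two labels $\lambda^j=(p^j,\omega^j)$. For $-61\le k\le60$, the signs *indicate shift $k$ in coordinate $c$* if $\tau_{c,l}=1$ exactly for $l\le k$. Only actions obeying two rules are available.

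(i) If shift $k$ is indicated in coordinate $c$, then $p^1_c+d_c=p^2_c+40e_c$ for some $d_c\in\{k,k+1\}$ and some integer $e_c$. These numbers are then unique.

(ii) If shifts are indicated in both coordinates and $e=(e_1,e_2)$ has length one, then $\omega^2$ matches $\omega^1$ when placed at offset $e$ from it.

By our assumption on the tiles, every choice of signs extends to an available action.

Player 2 either passes with an index $c\in\{1,2\}$, or makes a claim $(j,\lambda)$ with $j\in\{1,2\}$ and $\lambda$ a label. Up to an affine normalization, the loss is
$$-\sum_{c,k}\tau_{c,k}\,(x^1_c-2^kx^2_c)\;+\;\begin{cases}w_c&\text{for a pass with index }c,\\ 2[r\ne j]+[\lambda^j\text{ is not close to }\lambda]&\text{for a claim }(j,\lambda).\end{cases}$$

*A tiling gives a local best reply.* Let $\Theta$ be a tiling. For $X\in\mathbb R^2$ put
$$\Lambda(X)=\big(\lfloor X\rfloor\bmod40,\ \Theta(\lfloor X/40\rfloor)\big).$$
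Player 1 knows the means $\bar x^j_c$. It replaces any zero means by a positive number smaller than $2^{-61}$ times every positive mean, and puts $X^j_c=-\log_2\bar x^j_c$. It chooses $\tau_{c,k}=1$ exactly when $X^2_c-X^1_c\ge k$, and chooses $\lambda^j=\Lambda(X^j)$. These signs minimize the first term of the loss. Rules (i) and (ii) hold with $d=\lfloor X^2\rfloor-\lfloor X^1\rfloor$ and $e=\lfloor X^2/40\rfloor-\lfloor X^1/40\rfloor$.

The second term has expectation at least
$$\min\{\bar w_1,\ \bar w_2,\ 2q(r\ne1),\ 2q(r\ne2)\},$$
and player 2 knows these four numbers. It passes if a pass attains the minimum. Otherwise it takes a minimizing $j$. Then $|\bar x^j_c-\bar w_c|\le q(r\ne j)<\bar w_c/2$ for both $c$. So $W_c=-\log_2\bar w_c$ is within $1$ of $X^j_c$, and $\lambda^j$ is close to $\Lambda(W)$. The claim $(j,\Lambda(W))$ therefore attains the minimum. Each player has used only its own table, so this is a local best reply.

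*A local best reply gives a tiling.* For $v,v'\in\mathbb N^2$, let the four bits be independent with
$$\bar x^1_c=2^{-v_c},\qquad \bar x^2_c=2^{-v'_c-1/2}.$$
Consider the two distributions obtained by fixing $r=1$ and by fixing $r=2$. Player 1 chooses the same action for both.

None of the terms $x^1_c-2^kx^2_c$ has mean zero, so optimality forces every sign. In particular, shift $v'_c-v_c$ is indicated in coordinate $c$ whenever $|v'_c-v_c|\le60$. Optimality also forces the second term of the loss to vanish. So player 2 makes a claim with $j=r$, and $\lambda^j$ is close to the claimed label.

For $r=1$ the claimed label depends only on $v$; call it $G^1(v)$. For $r=2$ it depends only on $v'$; call it $G^2(v')$. Let $\phi^j_c$ be coordinate $c$ of the phase of $G^j$. Closeness and rule (i) show that, whenever $|v'_c-v_c|\le60$,
$$\phi^2_c(v')-\phi^1_c(v)\ \text{ is within }3\text{ of }\ v'_c-v_c\pmod{40}.\tag{3}$$

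For each $c$ define a sequence by
$$b^c_0=0,\qquad b^c_{i+1}=b^c_i+60-\phi^1_c(b^c_i,b^c_i).$$
Suppose that $v_c=b^c_{i+1}$. By (3), $\phi^2_c(v)\in[17,23]$. Applying (3) with $v'=v$ then gives $\phi^1_c(v)\in[14,26]$. It follows that $b^c_{i+1}-b^c_i\in[34,46]$ for $i\ge1$.

At each site $(i,k)$ with $i,k\ge1$, place the tile of $G^1(b^1_i,b^2_k)$ if $i+k$ is even, and the tile of $G^2(b^1_i,b^2_k)$ otherwise. Take two adjacent sites, with arguments $v$ for the even site and $v'$ for the odd one. The claimed phases avoid $0$ and $39$. So player 1's labels for $(v,v')$ carry exactly the two placed tiles, and their phase coordinates lie in $[13,27]$.

By rule (i), $40e_c$ is then within $15$ of $v'_c-v_c$. That difference is $0$ or has absolute value in $[34,46]$. Hence $e$ is the offset between the two sites, and rule (ii) says that the tiles match. We have tiled a quadrant, and by compactness the plane can be tiled. ■

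## 7 Conclusion and Open Problems

For a team of two with shared random bits and noisy feedback, sublinear regret is possible exactly when a local best reply exists. The dichotomy of [PS00] thus extends to such teams. However, the gap between its two sides is only polylogarithmic, and no algorithm determines on which side a game lies.

We have not determined the exponent of the logarithm for the hardest learnable games. Theorems 3 and 4 place it between $1/5$ and $2$. We do not claim that the exponents in Theorems 1 and 2 are optimal.

Without noise, a local best reply is sufficient but not necessary. A characterization of that case would have to account for computation on shared secrets, as in the last example of Section 4.

Finally, Lemma 1 relies on the fact that two subspaces always admit a common adapted basis. Three subspaces need not, so a characterization for larger teams requires a further idea. The case without shared random bits is also open.

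## References

[BB20] S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. In *Conference on Learning Theory*, 2020.

[Ber66] R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66, 1966.

[BFP+14] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4), 2014.

[BG15] S. Beigi and A. Gohari. Monotone measures for non-local correlations. *IEEE Transactions on Information Theory*, 61(9), 2015.

[BGI16] E. Boyle, N. Gilboa, and Y. Ishai. Breaking the circuit size barrier for secure computation under DDH. In *CRYPTO*, 2016.

[BLPS20] S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. In *Conference on Learning Theory*, 2020.

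[CBLS06] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3), 2006.

[CL23] W. Chang and Y. Lu. Optimal cooperative multiplayer learning bandits with noisy rewards and no communication. arXiv:2311.06210, 2023.

[Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

[FKT17] U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM Journal on Computing*, 46(1), 2017.

[Gan26] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

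[LS19] T. Lattimore and C. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *Algorithmic Learning Theory*, 2019.

[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

[PR90] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *Symposium on Foundations of Computer Science*, 1990.

[PS00] A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. Technical Report SIIM-TR-A-00-18, Universität zu Lübeck, 2000. Also in *COLT/EuroCOLT*, 2001.
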